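# MULTILEVEL ALGORITHMS FOR FULLY COUPLED NONLINEAR CONSTRAINTS: WORST-CASE EVALUATION COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many evaluations are needed, in the worst case, to solve a smooth, square, fully coupled system $C(x)=0$ whose $M$ blocks can be eliminated in a given order. The lower bounds hold for every randomized algorithm, even if one evaluation returns all derivatives of all blocks at a point.

Suppose that block $k$, reduced by eliminating its predecessors, is solved by $q_k$ steps of fixed-point iteration. Nested elimination then uses $\prod_k(q_k+1)-1$ evaluations. We show that, for blocks of size polynomial in $\sum_kq_k$, no algorithm can save even one. In particular, the complexity is exactly $2^M-1$ when every reduced Jacobian block is the identity.

Exponential growth persists under uniform bounds of the kind assumed in the multilevel theory of Alexandrov and Dennis. For every $\gamma>1$ and all large $M$, we construct systems in $O(M^4)$ variables with identity reduced blocks, reducer matrices of norm at most 2, $\|C'-I\|\le\gamma$, $\|C''\|\le1$, and a unique solution, which lies in the unit ball. On these systems, $2^{\Omega(M)}$ evaluations are needed to reach a residual that depends only on $\gamma$. For $\gamma\le1$ the cost is independent of $M$.

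Finally, let the first two derivatives, the reducers and the inverse reduced blocks be bounded by a large $\kappa$, with a solution in the unit ball and no restriction on the dimension. The complexity at a small fixed accuracy is then $\kappa^{\Theta(M)}$.

**Key words.** Nonlinear equations, constrained optimization, multilevel algorithms, nonlinear elimination, evaluation complexity, multidisciplinary design optimization

**AMS subject classifications.** 65H10, 65K05, 68Q17

## 1. Introduction.

The subject of this work is the cost of coupling in the problem

$$\textbf{Problem EQC:}\quad\begin{cases}\text{minimize}&f(x)\\ \text{subject to}&C_k(x)=0,\quad k=1,\dots,M.\end{cases}$$

An algorithm for this problem must at least find an almost feasible point. We therefore study the square system $C(x)=0$, where $C=(C_1,\dots,C_M):\Re^n\to\Re^n$. The lower bounds carry over to problem EQC upon appending a free variable and a quadratic objective in that variable.

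In multidisciplinary design, the blocks belong to separate disciplines, each with its own solver. A basic choice is whether to nest these solvers or to advance all of them together (Cramer et al. [6]; Lanzkron, Rose, and Wilkes [13]). Nesting is reliable, but it multiplies the iteration counts of the levels. The methods of Brown [4] and Brent [3] avoid this near a solution by making one step per block in each sweep. Alexandrov and Dennis [1] globalized such sweeps with trust regions. Their assumptions bound the derivatives, the null-space bases and the inverse of each reduced block, and they allow full coupling.

This leaves a question about the whole approach. If every level is easy, can the coupled problem be solved from a remote starting point without paying the product of the costs of the levels? We show that in the worst case it cannot, by a multilevel algorithm or by any other. The results are as follows.

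- **The costs multiply exactly.** If reduced block $k$ is solved by $q_k$ fixed-point steps, then $\prod_k(q_k+1)-1$ evaluations suffice. In a dimension polynomial in $\sum_kq_k$, that many are necessary (Theorem 4.3). No uniform derivative bound is imposed in this result.
- **Uniform bounds do not remove the exponential.** Let all reduced Jacobian blocks be the identity, the reducers have norm at most 2, $\|C''\|\le1$, and the solution lie in the unit ball. If $\|C'-I\|\le1$, a fixed accuracy costs a bounded number of evaluations. If only $\|C'-I\|\le\gamma$ for some $\gamma>1$, a small fixed accuracy costs $2^{\Theta(M)}$ evaluations in dimension $O(M^4)$ (Theorem 5.3).
- **The dependence on the constants is determined.** If the derivatives, reducers and inverse reduced blocks are bounded by a large $\kappa$, the solution lies in the unit ball, and the dimension is unrestricted, then a small fixed accuracy costs $\kappa^{\Theta(M)}$ evaluations (Theorem 5.4).

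Exponential lower bounds for Brouwer fixed points are due to Hirsch, Papadimitriou, and Vavasis [10] and, in the Euclidean norm, to Rubinstein [16]. Their residual maps are constant on open sets, so no regularity assumption of the present kind holds. For regular systems, Yudin and Gasnikov [18] prove sharp bounds within a class of Gauss-Newton methods. Jang and Ryu [12] show that higher derivatives do not help deterministic methods on a single fixed-point problem. Wang and Ma [17] give upper bounds for chains of implicitly defined problems. We know of no earlier bound for arbitrary algorithms that is exponential in the number of uniformly regular levels.

The closest precedent is discrete. Fearnley et al. [8] study grid problems in which each of a nested family of slices has a unique fixed point, and prove them complete for the class UEOPL. The recursion behind our construction is also that of Bennett's reversible pebbling [2], used by Hubáček and Yogev [11] in their work on continuous local search. Hiding random vectors behind flat regions is standard (Nemirovski and Yudin [15]; Carmon et al. [5]). So are coverings by shifted grids, and maps made invertible by additive coupling (Dinh et al. [7]). The new steps are an exact count that survives smooth interpolation, and a way of making the derivatives uniformly bounded while the reducers stay bounded.

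Section 2 defines the problem classes and gives the upper bounds. Section 3 constructs the hard systems. Section 4 proves the exact bound, and Section 5 treats uniform constants. Section 6 closes with consequences and limitations.

## 2. Reduced blocks and nested elimination.

All maps are $C^\infty$, and all norms are Euclidean or the induced operator norms. Partition $x=(x_1,\dots,x_M)$ so that $x_k$ and $C_k$ have the same size $n_k$. Write $J=C'(x)$. When the leading block submatrices of $J$ are nonsingular, define the *reducers*

$$P_0=I,\qquad P_k=\begin{bmatrix}-J_{\le k,\le k}^{-1}J_{\le k,>k}\\ I\end{bmatrix},$$

and let $B_k$ consist of the first $n_k$ columns of $C_k'P_{k-1}$. These are the reduced-basis matrices of [1, §3.4.1], without column pivoting.

Call $C$ *sequentially solvable* if each map $\Phi_k(x)=(C_{\le k}(x),x_{>k})$ is a diffeomorphism of $\Re^n$. For fixed $y_{<k}$ and $x_{>k}$, the $k$-th *reduced block* is then

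$$R_k(x_k)=C_k\big(\Phi_{k-1}^{-1}(y_{<k},x_k,x_{>k})\big),$$

and its Jacobian is $B_k$. We use two classes of systems.

- $\mathcal S(q_1,\dots,q_M)$ contains the sequentially solvable systems for which $q_k$ steps of $x_k\leftarrow x_k-R_k(x_k)$ reach the zero of $R_k$, for every start and every $y_{<k},x_{>k}$.
- $\mathcal U(M,\kappa)$ contains the systems with $M$ blocks, of any sizes, that have a zero in the unit ball and satisfy $\|C'\|,\|C''\|,\|P_k\|,\|B_k^{-1}\|\le\kappa$ everywhere.

If every $B_k\equiv I$, then by induction $\Phi_k\circ\Phi_{k-1}^{-1}$ merely adds to $x_k$ a smooth function of the other arguments. Such systems therefore belong to $\mathcal S(1,\dots,1)$.

An *evaluation* at $x$ returns the germ of $C$ at $x$, and so all derivatives of all blocks. An *algorithm* chooses evaluation points adaptively anywhere in $\Re^n$ and finally outputs a point. It may use random bits and unlimited computation.

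ALGORITHM 2.1. **Nested elimination, Solve$(k)$**

> **if** $k=0$ **then** return
> call Solve$(k-1)$
> **do** $q_k$ times
> &emsp; $x_k\leftarrow x_k-C_k(x)$
> &emsp; call Solve$(k-1)$
> **end do**

PROPOSITION 2.1. *On $\mathcal S(q_1,\dots,q_M)$, Solve$(M)$ finds the zero of $C$ with $\prod_k(q_k+1)-1$ evaluations.*

*Proof.* By induction, Solve$(k)$ achieves $C_{\le k}=0$ without changing $x_{>k}$. Its cost satisfies $T_0=0$ and $T_k=(q_k+1)T_{k-1}+q_k$. ☐

PROPOSITION 2.2. *Let $\kappa\ge2$. A matrix $J$ with $M$ blocks and $\|J\|,\|P_k\|,\|B_k^{-1}\|\le\kappa$ satisfies $\|J^{-1}\|\le\kappa^{7M}$. On $\mathcal U(M,\kappa)$, the damped Newton method reaches $\|C\|\le\epsilon\le1/4$ in $\kappa^{17M}+O(\log\log(1/\epsilon))$ evaluations.*

*Proof.* Let block column $k$ of $V$ be the first $n_k$ columns of $P_{k-1}$. Then $\|V\|\le\sqrt M\kappa$, and $JV$ is block lower triangular with diagonal blocks $B_k$. Hence

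$$JV\operatorname{diag}(B_k^{-1})=(I+Y_1)\cdots(I+Y_M),$$

where $Y_k$ occupies block column $k$ below the diagonal and $\|Y_k\|\le\kappa^3$. Since $(I+Y_k)^{-1}=I-Y_k$,

$$\|J^{-1}\|\le\sqrt M\kappa^2(1+\kappa^3)^M\le\kappa^{7M}\equiv\beta.$$

A Newton step with step size $t\le1$ takes the residual norm $r$ to at most $(1-t)r+\kappa\beta^2t^2r^2/2$. Start at the origin, where $r\le\kappa$, and use $t=\min\{1,1/(\kappa\beta^2r)\}$. Each damped step lowers $r$ by at least $1/(2\kappa\beta^2)$, so there are at most $2\kappa^2\beta^2\le\kappa^{17M}$ such steps. Afterwards the quantity $\kappa\beta^2r/2$ is at most $1/2$, and each step takes it to at most its square. ☐

We also need the following result of Lieder [14]. If $T$ is nonexpansive and has a fixed point $x^*$, then the iteration $x^{t+1}=(x^0+(t+1)T(x^t))/(t+2)$ satisfies

$$\|x^t-T(x^t)\|\le2\|x^0-x^*\|/(t+1).$$

Take $T=I-C$. If $\|C'-I\|\le1$ and a zero lies in the unit ball, then $O(1/\epsilon)$ evaluations reach $\|C\|\le\epsilon$, whatever $M$ is.

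## 3. A class of fully coupled systems.

We first describe the construction informally, then fix notation and define its components.

### 3.1. Overview of the class.

The solution of each reduced block is a secret vector. The block displays this vector only at points where all earlier blocks are almost satisfied. However, once the vector is entered, the secrets of all earlier blocks change, and those blocks must be solved again.

A smooth system has to interpolate between the old secrets and the new ones, and an algorithm may place many blocks in intermediate positions at once. We record these positions in a continuous *address*. Secrets are attached to the cells of many shifted grids, so that each address is well inside a cell of most grids. The grids become finer from each level to the preceding one. As a result, following a solution continuously is no cheaper than computing it afresh.

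### 3.2. Summary of notation.

Put $Q_k=q_1+\dots+q_k$, $Q_0=0$ and $Q=Q_M$. The indices in $I_k=\{Q_{k-1}+1,\dots,Q_k\}$ are the *stages* of level $k$, and $k(i)$ is the level of stage $i$. Let

$$\bar q=\max_kq_k,\qquad K=20\bar q,\qquad L=8Q,$$

and let $D$ be a positive integer. The variables are

$$x_k=(\xi_i)_{i\in I_k},\qquad \xi_i=(\xi_{i1},\dots,\xi_{iL}),\qquad \xi_{i\ell}\in\Re^D.$$

Fix a smooth nondecreasing $\sigma:\Re\to[0,1]$ with $\sigma=0$ on $(-\infty,1/4]$ and $\sigma=1$ on $[1/2,\infty)$.

An *address* is a point $p\in[0,1]^Q$. For addresses $p,p'$ define

$$d_k(p,p')=\max_{j>Q_k}K^{k(j)-k}|p_j-p_j'|,\qquad d_M=0.$$

These pseudometrics satisfy

$$d_{k-1}(p,p')=K\max\Big\{d_k(p,p'),\ \max_{i\in I_k}|p_i-p_i'|\Big\}.\tag{3.1}$$

### 3.3. The keys and the addresses.

Given $p$, a level $k$ and $\ell\in\{1,\dots,L\}$, put $t_j=K^{k(j)-k}p_j-\ell/L$ for $j>Q_k$. Define a *cell* and a *weight* by

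$$c_{k\ell}(p)=(\lfloor t_j\rfloor)_{j>Q_k},\qquad w_{k\ell}(p)=\prod_{j>Q_k}\sigma\big(2^{j-Q_k+2}\operatorname{dist}(t_j,\mathbb Z)\big).$$

For $k=M$ there is one cell, and the weight is 1. Each weight is smooth and vanishes in a neighborhood of the cell boundaries. Two addresses with the same cell $c_{k\ell}$ satisfy $d_k\le1$.

For every stage $i\in I_k$, every $\ell$ and every possible cell $c_{k\ell}$, draw a *key* independently and uniformly from $\{\pm(LD)^{-1/2}\}^D$. There are finitely many keys, each of norm $L^{-1/2}$. The key of $(i,\ell,c_{k\ell}(p))$ is called *active* at $p$ and is written $v_{i\ell}(p)$. Set

$$g_i(p)=\big(w_{k\ell}(p)\,v_{i\ell}(p)\big)_{\ell=1}^L,\tag{3.2}$$

so that $\|g_i\|\le1$.

With $\rho(y)=1-\sigma(L\|y\|^2)$, the address $s=s(x)$ of a point $x$ is defined by

$$s_i=\sigma\Big(\frac1L\sum_{\ell=1}^Lw_{k\ell}(s)\,\rho\big(\xi_{i\ell}-v_{i\ell}(s)\big)\Big),\qquad i\in I_k.\tag{3.3}$$

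The right side involves only the coordinates $s_j$ with $j>Q_k$, so (3.3) is a recursion from level $M$ down to level 1. Both $s(x)$ and $g_i=g_i(s(x))$ are smooth, because the weights vanish near the points where keys change. Note that $g_i$ depends only on $x_{>k}$, while $s_i$ depends only on $\xi_i$ and $x_{>k}$.

LEMMA 3.1. *If $\|\xi_i-g_i\|\le1/6$, then $s_i=1$.*

*Proof.* The factor of $w_{k\ell}$ with $j-Q_k=r$ is less than 1 only when $\ell/L$ lies in a certain arc of length $2^{-r-2}$ in $\Re/\mathbb Z$. This occurs for at most $2^{-r-2}L+1$ values of $\ell$. Summing over $r$ shows that $w_{k\ell}=1$ for all but $L/4+Q=3L/8$ values of $\ell$.

By hypothesis, $L\|\xi_{i\ell}-w_{k\ell}v_{i\ell}\|^2>1/4$ for at most $L/9$ values of $\ell$. Since $5/8-1/9>1/2$, more than half of the terms in (3.3) equal 1. ☐

### 3.4. The statement of the system.

The system $F(\lambda,x)$ has a parameter $\lambda\in[0,1]$, which is needed only in Section 5. Let $\tau_i=1$ if $i$ is the first stage of its level, and let $\tau_i=\sigma(s_{i-1})$ otherwise. Starting from $\chi_1=\lambda$, define

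$$F_k=(\xi_i-\chi_k\tau_ig_i)_{i\in I_k},\qquad \chi_{k+1}=1-\sigma\Big(100\big[(1-\chi_k)^2+\|F_k\|^2\big]\Big).\tag{3.4}$$

LEMMA 3.2. *For every choice of keys, the following hold.*

1. *$F(\lambda,\cdot)\in\mathcal S(q_1,\dots,q_M)$, and $F(0,x)=x$.*
2. *If $s_i(x)<1$ for some $i\in I_k$, then $\chi_j$ vanishes near $(\lambda,x)$ for every $j>k$.*
3. *If $\|F(1,x)\|\le1/20$, then $s(x)=(1,\dots,1)$.*

*Proof.* The gate $\chi_k$ is a function of $\lambda$ and $F_{<k}$. With these and $x_{>k}$ fixed, component $i$ of $F_k$ is $\xi_i$ minus a smooth function of $\xi_{i-1}$, and that function is constant for the first stage. By induction on $k$, each $\Phi_k$ is a diffeomorphism. Moreover, $j$ fixed-point steps determine the first $j$ stages of a level exactly. Since $\chi_k=0$ implies $\chi_{k+1}=0$, we also have $F(0,x)=x$.

Suppose that $100[(1-\chi_k)^2+\|F_k\|^2]\le1/2$ at a point. Whenever $i\in I_k$ and $\tau_i=1$,

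$$\|\xi_i-g_i\|\le\|F_k\|+|1-\chi_k|\le1/10,$$

so $s_i=1$ by Lemma 3.1. Proceeding through the stages gives $s_i=1$ for all $i\in I_k$.

Under the hypothesis of part 2, the argument of $\sigma$ in (3.4) therefore exceeds $1/2$, both at the point and nearby. Thus $\chi_{k+1}$ and all later gates vanish nearby. Under the hypothesis of part 3, induction shows that every $\chi_k=1$ and that the argument is at most $1/4$, so every $s_i=1$. ☐

## 4. Complexity analysis for finitely terminating levels.

The analysis has two ingredients. First, with high probability, the addresses of the evaluation points obey a simple rule. Second, a sequence that obeys the rule needs many terms to reach $(1,\dots,1)$.

An address $p$ has *depth at least $k$* if $p_i=1$ for all $i\le Q_k$. It *exposes* a stage $i\in I_k$ if it has depth at least $k-1$, and either $i$ is the first stage of its level or $p_{i-1}\ge1/4$. A finite sequence of addresses is *legal* if it obeys this rule:

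> Whenever a term $p$ has $p_i>0$ with $i\in I_k$, some earlier term $p'$ exposes $i$ and satisfies $d_k(p,p')\le1$.

### 4.1. The information in an evaluation.

The following lemma removes the algorithm from the problem.

LEMMA 4.1. *Let an algorithm choose points $(\lambda^t,x^t)$, $t=1,\dots,T$, receiving the germs of $F$ and $s$ at each point in turn. With probability at least $1-TQLe^{-D/4}$, the sequence $s(x^1),\dots,s(x^T)$ is legal.*

*Proof.* Fix the random bits of the algorithm. Run it against a simulator that keeps a set of *disclosed* keys, initially empty. Given $(\lambda,x)$, the simulator does the following.

1. It defines a function $\tilde s$ by (3.3), omitting all terms whose keys are undisclosed, and records $p=\tilde s(x)$.
2. For each stage exposed by $p$, it discloses the $L$ keys of that stage that are active at $p$.
3. It defines $\tilde F$ from $\tilde s$ by (3.2) and (3.4), with zero in place of each key that is still undisclosed. It returns the germs of $\tilde F$ and $\tilde s$.

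The recorded sequence is always legal. Indeed, $p_i>0$ requires that a key $v_{i\ell}(p)$ was disclosed at an earlier step. The address recorded at that step exposed $i$ and had the same cell.

The simulated run depends only on disclosed keys. Given the past, the undisclosed keys therefore remain independent and uniform. Call a step *lucky* if some key $v_{i\ell}(p)$, undisclosed when the step began, satisfies

$$L\|\xi_{i\ell}-v_{i\ell}(p)\|^2\le1/2.$$

This inequality forces $\xi_{i\ell}\neq0$, and the cosine of the angle between the two vectors must be at least $1/\sqrt2$. By Hoeffding's inequality, this has probability at most $e^{-D/4}$. There are $QL$ active keys at each step, so some step is lucky with probability at most $TQLe^{-D/4}$.

It remains to show that the simulator returns the true germs at a step that is not lucky.

We first prove that $s=\tilde s$ near $x$, working down from level $M$. Suppose the coordinates of the levels above $k$ agree near $x$. For each $\ell$, either $w_{k\ell}$ vanishes near $x$, or the cell is constant near $x$. In the second case, a term of (3.3) with an undisclosed key vanishes near $x$, since the step is not lucky. So the coordinates of level $k$ also agree.

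Now work up from level 1, assuming that the true and simulated gates $\chi_k$ agree near the point. If $i\in I_k$ is exposed, its active keys have been disclosed, and the germs of $g_i$ agree. If it is not exposed, then either $\tau_i$ vanishes nearby or, by Lemma 3.2, $\chi_k$ does. In each case the germs of $F_k$ agree, and hence so do those of $\chi_{k+1}$.

The true and simulated runs thus coincide when no step is lucky. ☐

### 4.2. Counting the subproblems.

Put $N_k=\prod_{j\le k}(q_j+1)$, $N_0=1$ and $R=2\bar q$, so that $2R/K=1/5$.

LEMMA 4.2. *If a term $p$ of a legal sequence has depth at least $k$, then at least $N_k$ terms $p'$ satisfy $d_k(p,p')\le R$.*

*Proof.* For $k=0$, take $p$ itself. Assume the result for $k-1$, and write $q=q_k$. We construct terms $p^0=p,p^1,\dots,p^q$ of depth at least $k-1$ such that

- (a) $d_{k-1}(p^a,p^b)>2R$ for $a\ne b$;
- (b) $d_k(p,p^a)\le6a/5$;
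- (c) if $a<q$, then $p^a_i\ge1/4$ for some $i\in I_k$ with $i\ge Q_k-a$.

The term $p^0$ qualifies. Suppose that $p^0,\dots,p^a$ have been found and $a<q$. Let $r$ be the *earliest* term of the sequence with $d_{k-1}(r,p^b)\le2R$ for some $b\le a$. By (c) and (3.1), there is an $i\in I_k$ with $i\ge Q_k-a$ and

$$r_i\ge1/4-1/5>0.$$

By legality, a term earlier than $r$ exposes $i$ and lies within $d_k$-distance 1 of $r$. Call it $p^{a+1}$. Since it precedes $r$, property (a) holds. Property (b) follows from

$$d_k(p,p^{a+1})\le d_k(p,p^b)+d_k(p^b,r)+1\le6a/5+1/5+1.$$

If $a+1<q$, then $i$ is not the first stage of its level. Hence $p^{a+1}_{i-1}\ge1/4$, which gives (c).

By (a), the $d_{k-1}$-balls of radius $R$ about $p^0,\dots,p^q$ are disjoint. By the induction hypothesis, each contains at least $N_{k-1}$ terms. All of these terms lie within $d_k$-distance $6q/5+R/K\le R$ of $p$. ☐

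### 4.3. Optimality of nested elimination.

We can now show that the count in Proposition 2.1 is best possible.

THEOREM 4.3. *Let $N=\prod_{k=1}^M(q_k+1)$, $Q=\sum_kq_k$ and $0<\delta<1$. There is a probability distribution on finitely many systems in $\mathcal S(q_1,\dots,q_M)$, with $n=O(Q^2\log(N/\delta))$ variables, that has the following property. Every algorithm making at most $N-2$ evaluations outputs a point with $\|C(x)\|\le1/20$ with probability at most $\delta$. Nested elimination solves each of these systems exactly with $N-1$ evaluations.*

*Proof.* Take $C=F(1,\cdot)$ and $D=\lceil4\ln(NQL/\delta)\rceil$, so that $n=QLD$. Regard the output as one more evaluation point. There are then at most $N-1$ points, and by Lemma 4.1 their addresses form a legal sequence with probability at least $1-\delta$. By Lemma 4.2, no term of such a short legal sequence has depth $M$. Part 3 of Lemma 3.2 then shows that the residual of the output exceeds $1/20$. ☐

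## 5. Complexity analysis under uniform bounds.

We now use the construction with $m$ levels and all $q_k=1$. Stages and levels then coincide, $K=20$, $L=8m$, and

$$F=x-G,\qquad G_k=\chi_kg_k.$$

We show that the derivatives of $G$ grow only geometrically with the number of levels. We then scale $G$ down until it is negligible and restore its size through linear equations. The order of these equations is chosen to keep the reducers bounded.

### 5.1. The behavior of the derivatives.

Dots denote directional derivatives.

LEMMA 5.1. *There is an absolute constant $\Lambda$ such that the following hold for all keys, all $x$ and all $\lambda\in[0,1]$.*

1. *The first and second derivatives of $G$ with respect to $(\lambda,x)$ have norm at most $\Lambda^m$.*
2. *If $0\le k<m$, $\dot\lambda=0$ and $\dot F_1=\dots=\dot F_k=0$, then for every $j$,*
$$\|\dot G_j\|\le{\sum_{i>k}}'\Lambda^{\,i-k+|j-k|}\|\dot x_i\|,$$
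*where the prime means that the term with $i=j=k+1$ is omitted.*

*Proof.* Regard the right sides of (3.2) and (3.3) at level $j$ as functions of $x_j$ and $s_{j+1},\dots,s_m$. Each differentiation of a weight in $s_i$ costs a factor $O(40^{i-j})$. The first and second derivatives of $\rho$ are $O(\sqrt L)$ and $O(L)$. By the Cauchy-Schwarz inequality, the average in (3.3) therefore has first and second derivatives of size $O(1)$ in $x_j$.

It follows that, for an absolute $A\ge1$, each partial derivative of order one or two of these right sides is bounded by a product. The product has a factor $A$ for each differentiation in $x_j$ and a factor $A^{i-j}$ for each differentiation in $s_i$. Enlarge $A$ so that it also bounds the first two derivatives of $\chi_{j+1}$ as a function of $(\chi_j,F_j)$.

Put $e_j=\sum_{i>j}A^{i-j}|\dot s_i|$ and $H=2A^2$. Then

$$\|\dot g_j\|\le e_j,\qquad|\dot s_j|\le A\|\dot x_j\|+e_j,\qquad e_{j-1}=A(|\dot s_j|+e_j)\le H(\|\dot x_j\|+e_j).\tag{5.1}$$

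Since $e_m=0$, we get $e_j\le\sum_{i>j}H^{i-j}\|\dot x_i\|$. For the gates,

$$\|\dot G_j\|\le|\dot\chi_j|+e_j,\qquad|\dot\chi_{j+1}|\le A\big(2|\dot\chi_j|+\|\dot x_j\|+e_j\big).\tag{5.2}$$

For part 1, differentiate along a line of unit speed in $(\lambda,x)$. By (5.1) and (5.2), all first derivatives are $e^{O(m)}$. With $f_j=\sum_{i>j}A^{i-j}|\ddot s_i|$, we have

$$|\ddot s_j|\le f_j+(A+e_j)^2,\qquad f_{j-1}=A(|\ddot s_j|+f_j),\qquad\|\ddot g_j\|\le f_j+e_j^2.$$

These quantities are therefore $e^{O(m)}$ as well. Finally,

$$|\ddot\chi_{j+1}|\le2A|\ddot\chi_j|+e^{O(m)},\qquad\|\ddot G_j\|\le|\ddot\chi_j|+e^{O(m)},$$

which proves part 1.

For part 2, note that $\dot\chi_1=\dots=\dot\chi_{k+1}=0$, and put $U=\sum_{i>k}H^{i-k}\|\dot x_i\|$.

If $j\le k$, then $\dot x_j=\dot G_j$ has norm at most $e_j$. So (5.1) gives $e_{j-1}\le2He_j$, and $\|\dot G_j\|\le(2H)^{k-j}U$.

If $j>k$, then $\|\dot x_j\|\le U$ and $e_j\le U$. So (5.2) gives $|\dot\chi_{j+1}|+U\le3A(|\dot\chi_j|+U)$, and $\|\dot G_j\|\le(3A)^{j-k-1}U$.

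For $j=k+1$ we have the sharper bound $\|\dot G_{k+1}\|\le e_{k+1}$, which does not involve $\dot x_{k+1}$. ☐

### 5.2. Boundedness of the reducers.

Fix $\mu>1$, and put $S=(1-\mu^{-2})^{-1/2}$. Let $\alpha\ge2$, and let $b$ be an integer with $\mu^b\ge\alpha^2$. Given $a>0$ and an integer $h_0\ge1$, define

$$h_j=h_0+jb,\qquad a_j=a\alpha^{j-m},\qquad\omega_j=a_j\mu^{-h_j},\qquad j=1,\dots,m.$$

Then $\omega_1\ge\dots\ge\omega_m\ge\mu^{-bm}\omega_1$.

The *lifted system* has variables $z_{jh}\in\Re^{LD}$, $0\le h\le h_j$. We call $z_{jh_j}$ *terminal* and write $x_j=z_{jh_j}/a_j$. The residuals are

$$E_{j0}=z_{j0}-\omega_jG_j(\lambda,x),\qquad E_{jh}=z_{jh}-\mu z_{j,h-1}\quad(1\le h\le h_j).$$

They telescope:

$$\sum_{t=0}^h\mu^{-t}E_{jt}=\mu^{-h}z_{jh}-\omega_jG_j,\qquad\sum_{t=0}^{h_j}\mu^{-t}E_{jt}=\omega_jF_j(\lambda,x).\tag{5.3}$$

The blocks are ordered by increasing $h$. For each $h$, the nonterminal variables $z_{jh}$ form one block. The terminal variable with that $h$, if there is one, forms the next block. Residuals are grouped in the same way. There are $h_m+m$ blocks, and only the first is nonlinear.

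LEMMA 5.2. *If $\alpha$ is large enough, depending only on $\mu$, then for each fixed $\lambda\in[0,1]$ the lifted system has $B_\nu=I$ and $\|P_\nu\|\le2$ for all $\nu$, at every point.*

*Proof.* Let $\dot z$ be annihilated by the Jacobians of the first $\nu$ blocks. Split it into the part $\dot z_{\rm el}$ belonging to these blocks and the remainder $\dot z_{\rm free}$. Suppose these blocks contain exactly $k$ terminal variables. By (5.3), $\dot F_1=\dots=\dot F_k=0$, and every eliminated variable satisfies

$$\dot z_{jh}=a_j\mu^{h-h_j}\dot G_j.\tag{5.4}$$

If $k=m$, then $\dot x=0$ because $F'$ is nonsingular, and so $\dot z=0$. Let $k<m$. Every eliminated variable then has $h\le h_{k+1}$. By (5.4), the eliminated part of chain $j$ has norm at most

$$Sa_j\|\dot G_j\|\quad(j\le k),\qquad\quad S\alpha^{-2(j-k-1)}a_j\|\dot G_j\|\quad(j>k).$$

For $i>k$ we have $\|\dot x_i\|\le\|\dot z_{\rm free}\|/a_i$. Apply part 2 of Lemma 5.1, and write $\theta=\Lambda/\alpha$. The pair $(i,j)$ contributes at most $\|\dot z_{\rm free}\|$ times

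$$S\theta^{(i-k)+(k-j)}\quad(j\le k),\qquad\quad S\Lambda^2\theta^{(i-k-1)+(j-k-1)}\quad(j>k).$$

The pair $i=j=k+1$ is absent, so no exponent is zero. Summing over all pairs gives, for $\theta<1$,

$$\|\dot z_{\rm el}\|\le S(1+\Lambda^2)\big[(1-\theta)^{-2}-1\big]\|\dot z_{\rm free}\|.$$

For large $\alpha$ the coefficient is at most 1. The leading submatrix is then nonsingular, and $\|P_\nu\|\le\sqrt2$.

To compute $B_{\nu+1}$, let $\dot z_{\rm free}$ be supported on block $\nu+1$. If that block is nonterminal, then $\dot x_i=0$ for all $i>k$, so $\dot G=0$ and $\dot z_{\rm el}=0$. If it is terminal, it determines $x_{k+1}$. Lemma 5.1 then gives $\dot G_{k+1}=0$, so the eliminated part of chain $k+1$ has zero derivative. In both cases $\dot E_{jh}=\dot z_{jh}$ on block $\nu+1$. ☐

### 5.3. The lower bound.

We combine two lifted systems. The first is small and keeps the solution near the origin. The second is large, and is switched on unless the last secret of the first has been entered.

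THEOREM 5.3. *For each $\gamma>1$ there are $c,\epsilon>0$ and $M_0$ such that, for every $M\ge M_0$, some probability distribution on finitely many systems with $M$ blocks and $O(M^4)$ variables has the following properties.*

1. *Each system has a unique zero, which lies in the unit ball, and satisfies*
$$B_k=I,\qquad\|P_k\|\le2,\qquad\|C'-I\|\le\gamma,\qquad\|C''\|\le1$$
*on all of $\Re^n$. The assertions about $B_k$ and $P_k$ remain true if the Jacobians of different blocks are evaluated at different points.*
2. *Every algorithm making at most $2^{cM}$ evaluations outputs a point with residual norm at most $\epsilon$ with probability at most $2^{-cM}$.*

*Proof.* In this proof, constants may depend on $\gamma$. Take $\mu=(1+\gamma)/2$, and fix $\alpha$ and $b$ as in §5.2 so that Lemma 5.2 applies. Let $D=8m$. The system $C$ consists of three parts, in the following order.

- **Part I** is the lifted system with $\lambda=1$ and $a=1/(2S)$. Its variables are $z$, with associated point $x$.
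- **Part II** has scalar variables $u_0,\dots,u_{h_0}$, each forming one block. Its residuals are
$$u_0-\eta\,(1-s_m(x)),\qquad u_h-\mu u_{h-1}\quad(1\le h\le h_0),$$
where $\eta>0$ is chosen below.
- **Part III** is a second lifted system, with the same keys and with $\lambda=\sigma\big(u_{h_0}/(\eta\mu^{h_0})\big)$. We mark its quantities by bars and take $\bar a=\mu^{h_m}$. Thus $1\le\bar\omega_j\le\mu^{bm}$ and $\bar a_j\ge\mu^{h_0}$.

*Reduced blocks.* Each part involves only its own variables and those of earlier parts. A tangent vector annihilated by all blocks up to the end of a part vanishes on the variables of those blocks. Hence Lemma 5.2, together with the triangular form of Part II, gives $B_k=I$ and $\|P_k\|\le2$.

This argument uses only the Jacobian of each part with respect to its own variables. Each part has just one nonlinear block, so the argument also applies when different blocks are evaluated at different points.

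*Derivatives.* The linear terms of $C$ equal the identity minus $\mu$ times a partial shift, which has norm 1. It therefore suffices to make the first and second derivatives of each of the three nonlinear terms at most $\min\{\gamma-\mu,1\}/3$.

In Part II, $s_m$ depends only on $x_m=z_{mh_m}/a$, and its first two derivatives in $x_m$ are at most $A$. A small constant $\eta$ suffices.

In Part I, Lemma 5.1 bounds both derivatives by

$$\omega_1\Lambda^m/a_1^2=O\big(\mu^{-h_0}(\alpha\Lambda)^m\big).$$

In Part III, the map $(u_{h_0},\bar z)\mapsto(\lambda,\bar x)$ has first and second derivatives of size $O(\mu^{-h_0})$. So both derivatives of the nonlinear term are $O\big(\mu^{-h_0}(\mu^b\Lambda)^m\big)$.

The requirements for Parts I and III are met by taking $h_0$ to be a sufficiently large constant multiple of $m$.

*The solution.* Since all $B_k=I$, the zero is unique. Let $F(1,x^*)=0$. Then $\|x_j^*\|\le1$ and $s_m(x^*)=1$. Set

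$$z_{jh}=a_j\mu^{h-h_j}x_j^*,\qquad u=0,\qquad\bar z=0.$$

At this point $\lambda=0$ in Part III, and $G(0,\cdot)=0$, so all residuals vanish. The squared norm of the point is at most $S^2\sum_ja_j^2\le1/3$.

*Approximate solutions.* Let $\epsilon=\min\{\eta/2,1/20\}/S$, and suppose that $\|C\|\le\epsilon$ at some point. If $s_m(x)=0$, then telescoping Part II and applying the Cauchy-Schwarz inequality gives

$$\mu^{-h_0}u_{h_0}\ge\eta-S\epsilon\ge\eta/2.$$

Thus $\lambda=1$ in Part III. Since $\bar\omega_j\ge1$, (5.3) gives $\|F(1,\bar x)\|\le S\epsilon\le1/20$, and so $s_m(\bar x)=1$. In either case, one of $s_m(x)$ and $s_m(\bar x)$ is positive.

*The count.* An evaluation of $C$ is determined by the germs of $F$ and $s$ at the two points $(1,x)$ and $(\lambda,\bar x)$. An algorithm making at most $2^{m-3}$ evaluations thus generates fewer than $2^{m-1}$ such points, including the two that belong to its output.

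In a legal sequence, a term with $p_m>0$ is preceded by a term of depth at least $m-1$. By Lemma 4.2, such a sequence has at least $2^{m-1}$ terms. The algorithm can therefore succeed only if its sequence of addresses is not legal. By Lemma 4.1, the probability of this is at most

$$2^{m-1}\cdot8m^2e^{-2m}\le2^{-m}$$

for large $m$.

The system has $O(m)$ blocks and $O(m^2LD)=O(m^4)$ variables. Take $m$ as large as possible subject to there being at most $M$ blocks. Complete the count with new scalar variables, each required to equal zero. Then $m$ is at least a constant multiple of $M$, which completes the proof. ☐

Nested elimination solves every system with $B_k\equiv I$ in $2^M-1$ evaluations. The complexity in Theorem 5.3 is therefore $2^{\Theta(M)}$. By the last paragraph of Section 2, the hypothesis $\gamma>1$ cannot be weakened.

### 5.4. Dependence on the constants.

Grouping consecutive levels gives the dependence on $\kappa$.

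THEOREM 5.4. *There are absolute constants $c,\epsilon_0,\kappa_0>0$ with the following property. Let $M\ge1$, $\kappa\ge\kappa_0$ and $0<\epsilon\le\epsilon_0$. An algorithm that reaches $\|C\|\le\epsilon$ with probability at least $1/2$ on every system in $\mathcal U(M,\kappa)$ makes at least $\kappa^{cM}$ evaluations in the worst case. Conversely, $\kappa^{17M}+O(\log\log(1/\epsilon))$ evaluations suffice.*

*Proof.* The upper bound is Proposition 2.2.

For the lower bound, let $r$ be the largest integer with $6^{7r}\le\kappa$. Apply Theorem 5.3 with $\gamma=2$ and $Mr$ blocks, and merge the blocks into $M$ consecutive groups of $r$. The new reducers are among the old ones, and $\|C'\|\le3$.

A new reduced block $\hat B$ has norm at most 6. Partitioned into its $r$ original blocks, $\hat B$ has identity reduced blocks, and its reducers are submatrices of the old reducers. Proposition 2.2 therefore gives $\|\hat B^{-1}\|\le6^{7r}\le\kappa$.

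The merged systems thus lie in $\mathcal U(M,\kappa)$, and they require $2^{\Omega(Mr)}=\kappa^{\Omega(M)}$ evaluations. ☐

## 6. Concluding remarks.

We have shown that regularity of each level does not make a fully coupled problem tractable. The systems of Theorem 5.3 satisfy the bounds on constraint derivatives, reducers and reduced blocks assumed in [1], with constants independent of $M$. They do so even along a sweep that evaluates the blocks at different points. Hence no choice of substeps, merit function or trust-region update can guarantee a number of sweeps polynomial in $M$ under those bounds.

The difficulty requires both nonlinearity and feedback. An affine system is determined by one evaluation. A system with $B_k\equiv I$ in which no block depends on later variables is solved by one forward pass. These statements hold however badly the full Jacobian is conditioned. In our systems the inverse of the full Jacobian is exponentially large at some points, and the proof of Proposition 2.2 shows that this is necessary.

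Two further consequences follow from $B_k\equiv I$.

- Every leading principal minor of $C'$ equals 1, so the systems satisfy the classical ratio condition for global invertibility of Fujisawa and Kuh [9]. Under that condition, even with bounded first and second derivatives, solving $n$ equations can require $\exp(\Omega(n^{1/4}))$ evaluations.
- Let level $k$ minimize $\frac12\|C_k\|^2$ over $x_k$, anticipating the responses of the levels below it. Each level then faces a quadratic with identity Hessian. Nevertheless, locating the solution of this $M$-level optimization problem to a small fixed distance takes $2^{\Omega(M)}$ evaluations.

All of these are worst-case statements. The hard systems are $C^\infty$ but not analytic, their block sizes grow polynomially with $M$, and regularity is guaranteed only for the given order of the blocks. We do not know whether $2^{\Omega(n)}$ evaluations can be necessary for $n$ scalar blocks under uniform bounds. Nor do we know whether an exponential bound persists when every order of elimination is regular.
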